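# Agnostic Learning on Exchangeable Graphs and Arrays

Claude

*Autonomous unpublished manuscript*

Wimmer proved that functions of $k$ halfspaces are agnostically learnable in time $n^{O(k^2/\epsilon^4)}$ under every distribution on $\{0,1\}^n$ that is invariant under all permutations of the coordinates. We show that far less symmetry suffices. If the instances are graphs, hypergraphs, or arrays of fixed arity on $n$ vertices, and the distribution is invariant only under relabeling the vertices, then the same class is agnostically learnable in time $\exp(\mathrm{poly}(k,\log n,1/\epsilon))$. The weights are arbitrary, and the halfspaces may be replaced by polynomial threshold functions of any fixed degree. The obstacle is that there are exponentially many orbits, so they cannot be learned one at a time. In Wimmer's original setting we lower the running time to $n^{O(k^2/\epsilon^2)}$, which is optimal for statistical query algorithms.

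Key Words and Phrases: Agnostic learning, exchangeable arrays, threshold functions, symmetric group

## 1. INTRODUCTION

This article has three contributions. We:

- Learn functions of threshold functions agnostically, in quasi-polynomial time, under every distribution on arrays that is unchanged by relabeling the vertices.
- Improve the exponent in the main theorem of Wimmer [2016] from $O(k^2/\epsilon^4)$ to $O(k^2/\epsilon^2)$, with no logarithmic loss.
- Show that from arity four on, no polynomial-length list of features has the approximation property behind our first algorithm.

The motivating problem is classification in which each instance is a network. The edges of a network are rarely interchangeable, but the names of its vertices often are.

*Definition* 1.1. An *array of arity $r$* is a map $x:[n]^r\to\{0,1\}$. For $\sigma\in S_n$, put $x^\sigma(i_1,\dots,i_r)=x(\sigma i_1,\dots,\sigma i_r)$. A distribution $\mathcal D$ on arrays is *exchangeable* if $x\sim\mathcal D$ implies $x^\sigma\sim\mathcal D$ for every $\sigma$.

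For $r=1$ these are the permutation-invariant distributions. For $r=2$ they include random regular graphs, random geometric graphs, exponential random graph models at any temperature, and every distribution on graphs once its vertices are shuffled. Our learner has the following form.

1. For each example $x$, draw a uniform $\sigma\in S_n$ and write $x=G^\sigma$.
2. Evaluate a fixed list of features of the pair $(G,\sigma)$.
3. Fit the labels by a linear combination of the features under $L_1$ loss.
4. Threshold this combination at the value with the least training error.

The work lies in Step 2. When $r=1$ there are $n+1$ orbits, and each can have its own polynomial. When $r=2$ there are $2^{\Omega(n^2)}$ orbits, and the sample need not contain two isomorphic instances. One linear combination must then serve all orbits at once.

### 1.1. The Learning Model

We work in the model of Kearns et al. [1994]. The learner receives independent examples $(x,y)$, where $x\sim\mathcal D$ and the label $y\in\{-1,1\}$ depends on $x$ arbitrarily. It *agnostically learns* a class $\mathcal C$ if its hypothesis $h$ satisfies
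$$\mathbf E\big[\Pr[h(x)\ne y]\big]\le\min_{f\in\mathcal C}\Pr[f(x)\neq y]+\epsilon .$$
Our algorithms are not given $\mathcal D$. A *threshold function of degree $\Delta$* is the sign of a real polynomial of degree at most $\Delta$ in the entries of $x$. Halfspaces are the case $\Delta=1$.

## 2. EARLIER ALGORITHMS

Linial et al. [1993] derived learning algorithms from Fourier concentration, and Klivans et al. [2004] derived concentration from noise sensitivity, using the theorem of Peres [2004] for halfspaces. Kalai et al. [2008] made these algorithms agnostic. We use their result for a general list of features, as in Feldman and Kothari [2015, Section 2].

**THEOREM 2.1 (Kalai et al. [2008]).** *Let $\mathcal F$ be a list of integer-valued features, each computable in time $\tau$. Suppose every $f\in\mathcal C$ is within $\epsilon$ of the span of $\mathcal F$ in $L_1(\mathcal D)$. Then $L_1$ regression followed by thresholding has expected excess error $O(\epsilon)$ and takes time $\mathrm{poly}(|\mathcal F|,\tau,1/\epsilon)$.*

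Blais et al. [2010] treated arbitrary product distributions. The closest work to ours is Wimmer [2016], which treats permutation-invariant distributions. We take two ideas from it: lifting examples to $S_n$, and studying noise on hypercubes embedded in $S_n$. Feldman and Kothari [2015] obtained time $n^{O(\log(1/\epsilon))}$ for disjunctions in the same setting.

A smoothing argument of Feldman et al. [2017] gives $L_1$ degree $O(\log(1/\epsilon)/\epsilon^2)$ for halfspaces under the uniform distribution. Pesenti et al. [2026] carried it to Gaussian space, and Chandrasekaran et al. [2026] to high-temperature graphical models. Both keep the logarithm. Exchangeable arrays need not satisfy any mixing condition, and the only published bound we know that covers them for $r\geq2$ is distribution-free. It is the time $2^{O(N/\log\log N)}$ of Esfandiari and Hajiaghayi [2027] for $N=n^r$ attributes. They, too, expand threshold functions into complex exponentials.

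Our decomposition is in the spirit of the regularity lemma of Diakonikolas et al. [2010] and of the spread set systems in Rossman [2014]. The new requirement is that it be controlled by a short summary of the orbit. Other borrowed techniques are credited where they appear.

## 3. OVERVIEW OF RESULTS

Our main theorem weakens the symmetry assumption.

**THEOREM 3.1.** *Fix $r$ and $\Delta$. Boolean functions of $k$ threshold functions of degree $\Delta$ are agnostically learnable under every exchangeable distribution of arity $r$, with time and examples*
$$\exp\big(((k\log n)/\epsilon)^{C}\big),\qquad C=C(r,\Delta).$$

Our second theorem keeps the original assumption and improves the bound.

**THEOREM 3.2.** *Boolean functions of $k$ halfspaces are agnostically learnable under every permutation-invariant distribution on $\{0,1\}^n$, with time and examples $n^{O(k^2/\epsilon^2)}$.*

Each rests on an approximation theorem. Below, $\Pi_d$ is the orthogonal projection onto functions of degree at most $d$ on $S_n$ (Section 4.1).

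**THEOREM 3.3.** *Fix $r$ and $\Delta$. There is a list of integer-valued features of $(G,\sigma)$, computable in total time $\exp(((k\log n)/\epsilon)^{O(1)})$, with the following property. For every Boolean function $f$ of $k$ threshold functions of degree $\Delta$, some $p$ in the span of the list satisfies*
$$\mathbf E_\sigma\,|f(G^\sigma)-p(G,\sigma)|\le\epsilon\quad\text{for every array }G.$$

**THEOREM 3.4.** *Suppose $f:S_n\to\{-1,1\}$ satisfies $\|f-\Pi_df\|_2^2\le a/\sqrt{d+1}$ for all $d\ge0$. Then for each $d\ge1$, some $p$ of degree at most $2d$ has $\|f-p\|_1=O(a/\sqrt d)$.*

Here is the plan for Theorem 3.3. If $\ell$ is a polynomial, then $\ell(G^\sigma)$ has low degree in $\sigma$. We guess its magnitude and remove one degree at a time. At each degree, a short summary of $G$ sorts the terms into three kinds:

- terms that pass through a few vertices, which can be listed;
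- terms whose top-degree part has small moments;
- terms that fluctuate by much more than the guessed magnitude.

Section 5 shows that the third kind rarely occurs. What remains is a combination of exponentials $e^{ig}$, where $g$ has small moments. These moments still grow too fast for a Taylor series in $g$. Section 6 instead exponentiates the operator of multiplication by $g$, compressed to low degree.

Appendix A shows that the exponent in Theorem 3.2 is optimal for statistical queries, and that the exponent of $\log n$ in Theorem 3.3 must grow with $r$. The latter bound concerns feature lists only. We leave open whether graphs admit polynomial time for fixed $k$ and $\epsilon$.

## 4. PRELIMINARIES

Until Section 6.3, we fix $r$ and $\Delta$ and put $R=r\Delta$. All constants, including $C$, may depend on these. Take $n\ge3$, $\epsilon\le1/2$ and $\Lambda=(k\log n)/\epsilon$. A quantity is *moderate* if it is at most $\Lambda^{O(1)}$.

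We may assume $n\ge\Lambda^{C_0}$ for a constant $C_0$ chosen last. Otherwise the indicators of all $2^{n^r}n!$ pairs $(G,\sigma)$ prove Theorem 3.3. Thus every moderate parameter below is much smaller than $n$. Norms of functions refer to the uniform distribution.

### 4.1. The Symmetric Group

Let $[n]_t$ be the set of $t$-tuples with distinct entries. A *cell* of size $t$ is a pair $T=(I,A)\in[n]_t\times[n]_t$. The entries of $I$ are its *positions* and those of $A$ its *values*. It is *present* in $\sigma$ if $\sigma I=A$, and $z_T(\sigma)$ is the indicator of this event. For $J\subseteq[t]$, the *$J$-projection* of a tuple or cell keeps the coordinates in $J$.

Let $V_d$ be the span of the $z_T$ of size at most $d$. These are the functions of degree at most $d$. The *level* of a partition $\lambda\vdash n$ is $n-\lambda_1$, and $V_d$ is the sum of the isotypic components of level at most $d$ [Ellis et al. 2011]. Since $V_d$ is translation invariant and has dimension at most $n^{2d}$,
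$$\|p\|_\infty\le n^d\|p\|_2\qquad(p\in V_d).\tag{1}$$

Let $W_bh(\sigma)=\mathbf E\,h(\sigma\psi)$, where $\psi$ permutes a uniform $b$-set uniformly. The eigenvalue of $W_b$ at $\lambda$ is the fraction of standard tableaux of shape $\lambda$ with $1,\dots,b$ in the first row [Wimmer 2016, Section 6.2].

**LEMMA 4.1.** *If $\lambda$ has level at least $d\geq 1$ and $b\ge2d$, this eigenvalue is at most $e^{-bd/2n}$.*

PROOF. In a uniform tableau, let $n'$ be the largest number such that exactly $d$ of $1,\dots,n'$ lie below the first row. Condition on $n'$ and the locations of the larger entries. The remaining tableau is uniform of its shape, and the event requires $n'\ge b+d$.

Let $D$ count the standard tableaux of the shape formed by its lower rows. There are at least $\binom{n'-d}{d}D$ fillings, as we see by placing $1,\dots,d$ in the first row. At most $\binom{n'-b}{d}D$ have $1,\dots,b$ there. The ratio is at most $e^{-d(b-d)/n}$. □

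### 4.2. Boolean Hypercubes

If $\psi_1,\dots,\psi_m$ have disjoint supports, write $\psi_y=\prod_j\psi_j^{y_j}$ for $y\in\{0,1\}^m$. For $h\in V_t$, the function $y\mapsto h(\sigma\psi_y)$ has degree at most $t$. When the $\psi_j$ are the transpositions of a matching $M$ on the positions, we call $\{\sigma\psi_y\}$ the *$M$-cube* through $\sigma$.

For a polynomial $p$ of degree at most $t$ on a hypercube and $q\geq2$, we use Bonami's inequality and its standard consequences [O'Donnell 2014, Chapter 9]:
$$\|p\|_q\le q^{t/2}\|p\|_2,\qquad \|p\|_2\le e^t\|p\|_1,\qquad \Pr\big[|p|\ge\tfrac12\|p\|_2\big]\ge 9^{-t}/2.\tag{2}$$

### 4.3. Forms

*Definition* 4.2. A *form of order $t$* is a function
$$h(\sigma)=\sum_{I\in[n]_t}\langle w(I),\phi(\sigma I)\rangle$$
with *weights* $w:[n]_t\to\mathbb R^m$ and *data* $\phi:[n]_t\to\mathbb Z^m$. Its *size* is $m$ plus the largest bit length of a data entry. All our forms have order at most $R$ and moderate size.

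Weights will come from the threshold function, and data from $G$. We add forms of equal order by concatenating their arrays. We raise the order by letting both arrays ignore a new coordinate and rescaling $w$. If one array ignores a coordinate, we lower the order by summing the other over that coordinate, which is valid because $\sigma$ is a bijection. None of these operations mixes weights with data.

**LEMMA 4.3.** *If $h$ is a form of order $t\ge1$, then $\Pi_{t-1}h$ is a form of order $t-1$. Its data are computable in polynomial time from the data of $h$, and its weights depend only on the weights of $h$.*

PROOF. Let $\mathcal N$ be the span of the functions on $[n]_t$ that ignore a coordinate. Let $\phi^\circ$ be the component of $\phi$ orthogonal to $\mathcal N$.

We claim that $\phi^\circ(\sigma I)$ is orthogonal to $z_T$ whenever $T$ has size at most $t-1$. If $T$ shares $j$ positions with $I$, the inner product is proportional to the sum of $\phi^\circ(A)$ over tuples with $j$ prescribed coordinates that avoid at most $t-1-j$ further values $v$. The indicator of avoidance is $\prod_v(1-\sum_s\mathbf 1[a_s=v])$. Expanding it shows that the indicator of the whole summation range lies in $\mathcal N$, proving the claim. Hence $\Pi_{t-1}h$ is obtained by replacing $\phi$ with $\phi-\phi^\circ$.

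Let $B_s$ sum an array over coordinate $s$, and let $B=\sum_sB_s$. This is a positive semidefinite integer matrix with range $\mathcal N$ and norm at most $tn$. It lies in the commutant of $S_n$, which has bounded dimension. So its minimal polynomial has bounded degree and integer coefficients of magnitude $n^{O(1)}$. Consequently $\phi-\phi^\circ=\nu^{-1}\sum_sB_s\,Q(B)\phi$, for an integer $\nu$ and an integer polynomial $Q$ obeying the same bounds. Each summand ignores a coordinate. Lower its order and absorb $\nu^{-1}$ into the weights. □

### 4.4. Moments

A function $c\ge0$ on cells of size $t$ is *$K$-light* if, for every $J\subseteq[t]$, its total over the cells with any given $J$-projection is at most $Kn^{t-|J|}$. Part (a) below is in the style of Kim and Vu [2000]. Part (b) is related to the hypercontractivity of Filmus et al. [2024].

**LEMMA 4.4.** *There is a constant $\kappa$ such that the following hold for $1\le t\le R$, $q\ge2$ and $h=\sum_Tc(T)z_T$, where $T$ ranges over cells of size $t$.*

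(a) *If $c$ is $K$-light, then $\|h\|_q\le CKq^\kappa$.*

(b) *If $c^2$ is $K$-light, then $\|h-\Pi_{t-1}h\|_q\le C\sqrt K\,q^\kappa$.*

PROOF. (a) We may take $q$ integral. If $tq>n/4$, use $h\le Kn^t$. Otherwise, condition on the presence of any $q-1$ compatible cells, which fixes $\sigma$ on $u\le tq$ positions. Consider cells whose fixed positions are exactly those indexed by $J$. They have at most $u^{|J|}$ feasible $J$-projections, and each is present with conditional probability at most $(2/n)^{t-|J|}$. The conditional mean of $h$ is therefore at most $K(tq+2)^t$. So $\mathbf Eh^q\le K(tq+2)^t\,\mathbf Eh^{q-1}$, and we induct.

(b) For a maximum matching $M$, let $Q_M$ project onto Fourier degree exactly $t$ on each $M$-cube. On such a cube, $z_T$ is zero or the indicator of a subcube. It contributes to degree $t$ only if that subcube has codimension $t$, and then to one coefficient. Only $O(1)$ cells contribute to each coefficient. Thus on every cube
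$$\mathbf E(Q_Mh)^2\le C\,\mathbf E\sum_Tc(T)^2z_T .$$
By (2), Jensen's inequality and part (a), $\|Q_Mh\|_q\le C\sqrt K\,q^{O(1)}$. Also by (2), $Q_M$ has norm at most $q^{t/2}$ on $L_q$. Both bounds pass to $Q=\mathbf E_MQ_M$.

The operator $Q$ is central, so it acts on the component $\lambda$ by a scalar $\theta_\lambda$. This scalar is the rank of $Q_M$ in the irreducible representation $\lambda$, divided by $\dim\lambda$. It vanishes below level $t$.

Let $\lambda$ have level $t$. Its conjugate dominates $(2^t,1^{n-2t})$, so by Young's rule any $t$ transpositions of $M$ negate a common nonzero vector. The other transpositions of $M$ fix this vector, since degrees above $t$ do not occur. Hence $\theta_\lambda\ge\binom{\lfloor n/2\rfloor}{t}n^{-t}=\Omega(1)$. Taking a product over the $O(1)$ partitions of level $t$ gives
$$h-\Pi_{t-1}h=\Big(1-\prod_\lambda(1-Q/\theta_\lambda)\Big)h .$$
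The right side is a polynomial in $Q$, of bounded degree and coefficients, applied to $Qh$. □

*Definition* 4.5. A real $g\in V_R$ is *$K$-tame* if $\|g\|_q\le Kq^\kappa$ for all $q\ge2$. It is *tame* if this holds with $K$ moderate.

## 5. THRESHOLD FUNCTIONS AND NOISE IN $S_n$

### 5.1. Relative Noise

In the *$b$-noise experiment*, $\sigma$ is uniform, $M$ is a uniform sequence of $b$ disjoint ordered pairs of positions, and $\sigma'$ is a uniform point of the $M$-cube through $\sigma$. We need the value of a polynomial, as well as its sign, to be stable. Relative changes of this kind were studied on the hypercube by Kane [2014]. A weak bound suffices, and we prove one by the antichain argument of Erdős [1945].

**LEMMA 5.1.** *If $h\in V_R$, $0<\gamma<1$ and $b/n\le(\gamma/2)^C$, then*
$$\Pr\big[|h(\sigma')-h(\sigma)|>\gamma|h(\sigma)|\big]\le\gamma .$$

PROOF. We first prove the same inequality for a uniform directed edge of $\{0,1\}^m$ and a polynomial $p$ of degree at most $t$, provided $m\ge(2/\gamma)^{C_t}$. We induct on $t$, the case $t=0$ being trivial.

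Choose a random point $y$ and $u=\lceil784\gamma^{-4}\rceil$ random directions. Call the resulting subcube *good* if each of its $u$ derivatives $\partial_jp$ either vanishes on it, or has constant sign and varies by a factor of at most $3$.

Apply the inductive hypothesis, with parameter $\gamma'$, to these derivatives and to the $u^{O(1)}$ edges of the subcube within distance $t$ of $y$. Except with probability $u^{O(1)}\gamma'$, each derivative stays within a factor $1\pm O(\gamma')$ of its value at $y$ on that ball. Its coefficients in the expansion about $y$ are alternating sums over the ball. So it stays within a factor $1\pm u^{O(1)}\gamma'$ on the whole subcube. For a suitable $\gamma'=\gamma u^{-O(1)}$, the subcube is good with probability at least $1-\gamma/2$.

Orient a good subcube so that $p$ is nondecreasing, and sort the numbers $a_j=\min\partial_jp$ in decreasing order. A violation in direction $j$ requires $|p|<3a_j/\gamma$. Once the coordinates after $j$ are fixed, the preimage of a half-open interval of length $a_j$ is an antichain. By Sperner's theorem a violation has probability at most $7/(\gamma\sqrt j)$. The average over $j\le u$ is at most $\gamma/2$, completing the induction.

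On $S_n$, take $m$ disjoint random matchings of size $b$, and let $\psi_j$ swap a uniform subset of the pairs of the $j$th. A random directed edge of $\{\sigma\psi_y\}$ is distributed as $(\sigma,\sigma')$. □

### 5.2. Lowering the Order

The next lemma combines degree regularization, as in Alon et al. [2007], with outlier removal, as in Dunagan and Vempala [2004].

**LEMMA 5.2.** *There is a moderate $P$ such that any subset of $[n]_t$ can be partitioned in polynomial time into at most $P$ classes. Each class $\mathcal A$ has powers of two $N_J(\mathcal A)\in[1,n^t]$ for $J\subseteq[t]$, with $N_\emptyset=1$, such that:*

(i) *For $J\subseteq J'$, at most $2N_{J'}/N_J$ distinct $J'$-projections of members of $\mathcal A$ share a given $J$-projection.*

(ii) *$|\mathcal A|\ge N_{[t]}/P$.*

*Given data $\phi$ of moderate size, we can also ensure:*

(iii) *$\max_{A\in\mathcal A}\langle v,\phi(A)\rangle^2\le P\,\mathbf E_{A\in\mathcal A}\langle v,\phi(A)\rangle^2$ for all $v\in\mathbb R^m$.*

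PROOF. It suffices to extract from any nonempty set $\mathcal B$ a class containing a $(\log n)^{-O(1)}$ fraction of it, and then repeat. For $A\in\mathcal B$, count the members of $\mathcal B$ with the same $J$-projection, and round down to a power of two $d_J(A)$. Let $\mathcal A_1$ be a largest set on which all the $d_J$ are constant, and put $N_J=d_\emptyset/d_J$. Each $J'$-projection from $\mathcal A_1$ accounts for at least $d_{J'}$ members of $\mathcal B$, and each $J$-projection for fewer than $2d_J$. So any subset containing at least half of $\mathcal A_1$ satisfies (i) and (ii).

For (iii), put $\Sigma=\sum_{A\in\mathcal A}\phi(A)\phi(A)^{\mathsf T}$. The product of its nonzero eigenvalues is a positive integer. Hence they lie in $[\tau,1/\tau]$, for a $\tau$ independent of $\mathcal A$ with $\log(1/\tau)$ moderate. Starting from $\mathcal A=\mathcal A_1$, repeatedly delete any $A$ with
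$$\phi(A)^{\mathsf T}(\Sigma+\tau\,\mathrm{Id})^{-1}\phi(A)>P/(2|\mathcal A_1|).$$
Each deletion multiplies $\det(\Sigma+\tau\,\mathrm{Id})$ by at most $1-P/(2|\mathcal A_1|)$, and this determinant stays in $[\tau^m,(2/\tau)^m]$. If $P\ge4m\log(2/\tau^2)$, at most half of $\mathcal A_1$ is deleted. At the end, Cauchy–Schwarz gives (iii) for $v$ in the range of $\Sigma$, where $\tau|v|^2\le v^{\mathsf T}\Sigma v$. The kernel of $\Sigma$ is orthogonal to every remaining $\phi(A)$. □

The *reduction step* takes a form $h$ of order $t\ge1$, a cell $(I^0,A^0)$ of size $t$ called the *base*, and a moderate parameter $K\ge4$.

1. **Center.** Concatenate the $t!$ reorderings of each array and divide the weights by $t!$. This preserves $h$ and makes $\langle w(I),\phi(A)\rangle$ invariant under simultaneous reordering. Extend both arrays by zero to $[n]^t$. Let $I^J$ be $I$ with its coordinates in $J$ replaced by those of $I^0$, and define $A^J$ likewise. Put
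$$w'(I)=\sum_{J}(-1)^{|J|}w(I^J),\quad \phi'(A)=\sum_J(-1)^{|J|}\phi(A^J),\quad c(I,A)=\langle w'(I),\phi'(A)\rangle .$$

2. **Partition the values.** Apply Lemma 5.2 to $[n]_t$ and $\phi'$. The *summary* lists, for each class $\mathcal A$, its cardinality, its numbers $N_J$, and the matrix $\sum_{A\in\mathcal A}\phi'(A)\phi'(A)^{\mathsf T}$. It has moderate length.

3. **Partition the positions.** For each $\mathcal A$, give each $I$ a label $\rho$: clip $(\mathbf E_{A\in\mathcal A}c(I,A)^2)^{1/2}$ to $[n^{-t},1]$ and round up to a power of two. Split the tuples with each label into classes $\mathcal I$ satisfying (i) and (ii). The cells are now partitioned into a moderate number of *rectangles* $\mathcal I\times\mathcal A$.

4. **Classify.** For each rectangle put $\mu_J=N_J(\mathcal I)N_J(\mathcal A)/n^{|J|}$ and $\mu=\mu_{[t]}$. The rectangle is *narrow* if $\mu_J<K$ for some nonempty $J$. Otherwise it is *quiet* if $\rho^2\mu<K$ and *loud* if $\rho^2\mu\ge K$. The step *fails* if any rectangle is loud.

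Step 2 does not use the weights, and Steps 3 and 4 see the data only through the summary. By (i), for $J\subseteq J'$, the number of $J'$-projections of a rectangle that share a given $J$-projection is at most
$$4n^{|J'|-|J|}\mu_{J'}/\mu_J.\tag{3}$$

For each narrow rectangle, choose by a fixed rule an inclusion-minimal nonempty $J$ with $\mu_J<K$. The $J$-projections of its cells are its *hubs*. Each hub is tagged with $J$ and with the indices of $\mathcal I$ and $\mathcal A$. Let $X(\sigma)$ count the hubs present in $\sigma$.

**LEMMA 5.3.** *Suppose the step does not fail. Then $X$ is tame. There are also a tame $g$ and, for each set $U$ of moderately many hubs, a form $h_U$ of order $t-1$, such that*
$$h(\sigma)=g(\sigma)+h_U(\sigma)\quad\text{whenever $U$ is the set of hubs present in $\sigma$.}$$
*The data of $h_U$ are computable in polynomial time from the old data, the base and $U$. Its weights depend only on the old weights, the base, the summary and $U$.*

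PROOF. In a narrow rectangle, every proper subset $J_0$ of $J$ has $\mu_{J_0}\ge1$. By (3), the indicator of its hubs is $4K$-light. Lemma 4.4(a) shows that $X$ is tame.

Each of $w-w'$ and $\phi-\phi'$ is a sum of arrays that ignore a coordinate. So $h-\sum_Tc(T)z_T$ is a form of order $t-1$, and we put it in $h_U$.

A quiet rectangle has $\mu\geq K$, so $\rho<1$, and (iii) gives $c^2\le P\rho^2$ on it. By (3), the restriction of $c^2$ to it is $4PK$-light. Let $h^{\rm q}$ be the sum of $c(T)z_T$ over all quiet rectangles. Then $g=h^{\rm q}-\Pi_{t-1}h^{\rm q}$ is tame by Lemma 4.4(b). Represent $h^{\rm q}$ with one block of data $\phi'\mathbf 1_{\mathcal A}$ for every class $\mathcal A$, using zero weights where needed. Put $\Pi_{t-1}h^{\rm q}$ in $h_U$ by Lemma 4.3.

The contribution of a narrow rectangle is $\sum_Hz_Hh_H$, summed over its hubs $H$. Here $h_H$ is the form of order $t-|J|$ obtained by fixing the $J$-coordinates of $w'\mathbf 1_{\mathcal I}$ and $\phi'\mathbf 1_{\mathcal A}$ according to $H$. Put $\sum_{H\in U}h_H$ in $h_U$. □

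### 5.3. Fluctuation

Call $h$ *wild* if the step fails for at least an $\epsilon$ fraction of the bases.

**LEMMA 5.4.** *Fix a moderate bound on the size of $h$. Let $E,D\geq1$ and $n/b\ge32R$ be moderate. There is a moderate $K$ such that, if $h$ is wild, then in the $b$-noise experiment its variance on the $M$-cube through $\sigma$ is at least $D^2$ with probability at least $1-e^{-E}$.*

PROOF. *Many large coefficients.* Choose a loud rectangle for each failing base. There are $O(\log^2n)$ possible pairs $(\rho,\mu)$, and we keep only the bases with the most common pair. Since $\mu\le n^t$ and $\rho^2\mu\ge4$, the label $\rho$ was not produced by clipping from below. By (iii), each $I\in\mathcal I$ therefore has $c(I,A)^2\ge\rho^2/8$ for at least a $1/(2P)$ fraction of $A\in\mathcal A$. By (ii), this gives at least $n^t\mu/(2P^3)$ cells.

By (3), at most $8t^2n^t\mu/K$ cells of the rectangle share a position or a value with the base. We discard these, losing at most half when $K\geq32t^2P^3$.

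Let $\mathcal G$ be the set of remaining pairs (cell, base). View each as a $t$-tuple of *atoms* $(i_s,i^0_s,a_s,a_s^0)$. For a moderate $P'$ independent of $K$,
$$|\mathcal G|\ge n^{3t}\mu/P'.\tag{4}$$
By (3), the number of members with prescribed atoms on a nonempty set $J$ of coordinates is at most
$$4n^{3(t-|J|)}\mu/K.\tag{5}$$

Each pair $(i,i')$ of $M$ yields an atom $(i,i',\sigma i,\sigma i')$. These $b$ atoms form a uniform sequence with distinct positions and distinct values. Suppose all the atoms of a member of $\mathcal G$ occur. In the $t$-fold difference of $h$ along the corresponding transpositions, only tuples meeting all $t$ pairs survive. Up to sign, the difference is
$$t!\sum_{J,J'}(-1)^{|J|+|J'|}\langle w(I^J),\phi(A^{J'})\rangle=t!\,c(I,A).$$
Since $h$ has degree at most $t$, this is $\pm2^t$ times a Fourier coefficient on the cube. So if $Y$ members of $\mathcal G$ occur, the variance is $\Omega(\rho^2Y)$.

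*Most members remain available.* Weight each position by the fraction of $\mathcal G$ that uses it. These weights sum to $2t$, and by (4) and (5) each is at most $8tP'/K$. The positions used by $M$ have expected total weight at most $1/8$. By the Chernoff bound for sampling without replacement [Hoeffding 1963], their weight exceeds $1/4$ with probability $e^{-\Omega(K/P')}$. The same holds for values. Outside these events, at least half of $\mathcal G$ shares no position or value with any of the $b$ atoms.

*Many members occur.* Reveal the atoms in $u$ batches of size $\beta n=\lfloor b/u\rfloor$, where $u$ is a large constant times $E$. Put $\nu=\beta^tn^{-3t}|\mathcal G|\ge\beta^t\mu/P'$. Condition on the earlier batches, and suppose they leave at least half of $\mathcal G$ untouched. Any $s\le2t$ disjoint untouched atoms lie in the next batch with probability $\Theta((\beta n^{-3})^s)$. So the number $Y'$ of members contained in that batch has mean $\Theta(\nu)$. Sorting pairs of members by their common atoms and using (5),
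$$\mathbf EY'^2=O(\nu^2+\nu\mu/K)=O(\nu^2),\qquad\text{provided }K\ge P'\beta^{-t}.$$

By Paley–Zygmund, $Y'=\Omega(\nu)$ with conditional probability $\Omega(1)$. Hence, except with probability $e^{-\Omega(u)}+2e^{-\Omega(K/P')}$, some batch succeeds. The variance is then $\Omega(\rho^2\nu)=\Omega(\beta^tK/P')$. Both $1/\beta$ and $P'$ are moderate and independent of $K$, so a moderate $K$ suffices. □

### 5.4. Scales

Fix a threshold function $f=\operatorname{sgn}\ell$ of degree $\Delta$ and an array $G$. Cramer's rule, applied to the linear system $f(x)\ell(x)\ge1$, lets us assume $1\le|\ell(x)|\le2^{n^{O(1)}}$ for all $x$.

We write $\ell(\sigma)$ for $\ell(G^\sigma)$. This is a form of order $R$ and constant size. Indeed, assign each monomial to a tuple in $[n]_R$ containing its vertices, and let $\phi(A)$ be the indicator vector of the array that $G$ induces on $A$.

Put
$$\Phi(v)=\frac2\pi\int_0^v\frac{\sin^2s}{s^2}\,ds,\qquad\Psi(v)=\Phi(2v)-\Phi(v).$$
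The function $\Phi$ is odd and increasing, with $\Phi(v)\le v$ and $0\le 1-\Phi(v)\le1/v$ for $v>0$. So for $v\ne0$, the numbers $\pi_v(j)=|\Psi(2^{-j}v)|$ form a probability distribution on $j\in\mathbb Z$. We use three properties.

- Under $\pi_v$, we have $\epsilon\le2^{-j}|v|\le1/\epsilon$ with probability $1-O(\epsilon)$.
- If $|v'-v|\le\epsilon|v|$, then $\pi_v$ and $\pi_{v'}$ have total variation distance $O(\epsilon)$. This follows from $|s\Psi'(s)|=O(\min(|s|,1/|s|))$.
- The identity $\sin^2s/s^2=\int_0^2(1-\xi/2)\cos(\xi s)\,d\xi$ gives
$$\Psi(v)=\int_0^4\omega(\xi)\sin(\xi v)\,d\xi\quad\text{with }0\le\omega\le1.\tag{6}$$

A *run* on $\sigma$ draws a scale $j\sim\pi_{\ell(\sigma)}$ and independent uniform bases of sizes $R,\dots,1$. It stops at once if $|j|>j_0$, where $j_0=n^{O(1)}$ is chosen to make this an event of probability $O(\epsilon)$. Otherwise it sets $h_R=2^{-j}\ell$.

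At stage $t=R,\dots,1$, the run applies the reduction step to $h_t$ with parameter $K_t$, obtaining $g_t$ and $X_t$. It stops if the step fails or if $X_t(\sigma)>B_t$. Otherwise it lists the set $U_t$ of hubs present and sets $h_{t-1}=(h_t)_{U_t}$. A *complete* run ends with a constant $h_0$, and
$$2^{-j}\ell(\sigma)=h_0+g_1(\sigma)+\dots+g_R(\sigma).\tag{7}$$

**PROPOSITION 5.5.** *There are moderate $K_t$ and $B_t$, independent of $\ell$ and $G$, such that a run on a uniform $\sigma$ is complete with probability $1-O(\epsilon)$.*

PROOF. We choose the parameters in decreasing order of $t$. A *history* at stage $t$ consists of a scale and the bases and hub lists of the earlier stages. It determines $h_t$, whose size is moderate. The number of pairs (history, next base) is at most some $Z_t$ with $\log Z_t$ moderate. Neither bound involves $K_t$.

Let $B_{>t}=\sum_{s>t}B_s$. Choose $b_t$ so that $n/b_t$ is moderate, is at least $32R$ and $B_{>t}/\epsilon$, and is large enough for Lemma 5.1 with $\gamma=\epsilon$. Take $K_t$ from Lemma 5.4, with $b=b_t$, $D=4B_{>t}+4$ and $e^{-E}=\epsilon/Z_t$. Finally, by tameness and Markov's inequality with $q=O(E)$, choose a moderate $B_t$ such that
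$$\Pr_\sigma\big[\max(|g_t|,X_t)>B_t\big]\le\epsilon/Z_t$$
for each history and each base that does not fail. Call $\sigma$ *ordinary* if none of these events occurs, for any stage, history or base. This has probability $1-O(\epsilon)$, and a run on an ordinary $\sigma$ never finds too many hubs.

Fix $t$, and let $\mathcal W$ be the event that the run reaches stage $t$ with $h_t$ wild. The next base is independent of the history, so failure at stage $t$ has probability at most $\Pr[\mathcal W]+\epsilon$. It remains to bound $\Pr[\mathcal W]$.

Draw $\sigma'$ by $b_t$-noise and perform a second run on $\sigma'$ with the same bases. Given $(\sigma,M,\sigma')$, couple the two scales $j,j'$ maximally. With probability $1-O(\epsilon)$, all of the following hold.

1. We have $|\ell(\sigma')-\ell(\sigma)|\le\epsilon|\ell(\sigma)|\le2^j$ and $j'=j$.
2. Both $\sigma$ and $\sigma'$ are ordinary.
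3. No position of a hub listed by either run before stage $t$ is used by $M$.

The first follows from Lemma 5.1 and the properties of $\pi_v$. For the third, each run taken alone is independent of $M$ and lists at most $RB_{>t}$ positions.

Suppose these three events and $\mathcal W$ hold. Whenever the runs have the same history at an earlier stage, each hub listed by one is present for the other, so their lists agree. By induction they reach the same $h_t$. The identities of Lemma 5.3 then give
$$|h_t(\sigma')-h_t(\sigma)|\le1+2B_{>t}<D/2 .$$

On the other hand, by a union bound over histories, with probability at least $1-\epsilon$ every wild $h_t$ has variance at least $D^2$ on the $M$-cube through $\sigma$. Given $\sigma$, $M$ and the first run, $\sigma'$ is uniform on that cube. Applying (2) to $h_t(\cdot)-h_t(\sigma)$ yields
$$\Omega(1)\cdot(\Pr[\mathcal W]-\epsilon)\le\Pr\big[\mathcal W\text{ and }|h_t(\sigma')-h_t(\sigma)|\ge D/2\big]=O(\epsilon).$$
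Hence $\Pr[\mathcal W]=O(\epsilon)$. Summing over the $R$ stages finishes the proof. □

## 6. FOURIER ANALYSIS AND APPROXIMATION

### 6.1. Exponentials

Let $M_g$ denote multiplication by $g$. The point of the next lemma is that the approximation depends polynomially on $g$.

**LEMMA 6.1.** *For moderate $K$ and $E$, there are moderate $d$ and $N$ such that every $K$-tame $g$ satisfies*
$$\Big\|e^{ig}-\sum_{s=0}^N\frac{(i\,\Pi_dM_g)^s\,1}{s!}\Big\|_2\le e^{-E}.$$

PROOF. Let $u=O(E+\log n)$ be a multiple of $2R$ with $12n2^{-u}\le e^{-E}$. We first find a moderate $d$ such that every $K$-tame $g$ has
$$\|(1-\Pi_d)e^{ig}\|_2\le3\cdot2^{-u}.\tag{8}$$

For $m$ chosen below, take $m$ disjoint random sets of size $b=\lfloor n/m\rfloor$, and a uniform permutation $\psi_j$ of each. Write $g(\sigma\psi_y)=\sum_{|S|\le R}c_S\prod_{j\in S}y_j$, and let $V=\sum_{S\ne\emptyset}c_S^2$.

Moving the origin of this cube to a point $y^0$ preserves the law of $V$, since it replaces $\sigma$ by $\sigma\psi_{y^0}$ and inverts some of the $\psi_j$. As a function of $y^0$, $V$ is the sum of the squared derivatives of all positive orders. It is thus a nonnegative polynomial of degree at most $2R$, with mean at most $5^R\,\mathbf E_y\,g(\sigma\psi_y)^2$. By (2), $\|V\|_u\le Cu^R\|g\|_{2u}^2$. So $V\le K'$ except with probability $16^{-u}$, where $K'$ is moderate and independent of $m$.

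Put $\gamma=(16(u+1))^{-R}$. Call a coordinate *bad* if it lies in some $S$ with $|c_S|>\gamma$. When $V\le K'$, at most $RK'/\gamma^2$ coordinates are bad. Take a moderate $m\ge\max(u,2^{10}RK'/\gamma^2)$. By symmetry, fewer than $u/2$ of the first $u$ coordinates are bad, except with total probability $2\cdot16^{-u}$.

In that case, restrict to the first $u$ coordinates and write $g=g'+g''$, where $g'$ depends only on bad coordinates and $|g''|\le16^{-R}$. Keeping the first $u/2R$ Taylor terms of $e^{ig''}$ approximates $e^{ig}$ within $4^{-u}$ by a function of degree less than $u$. So the alternating sum of $e^{ig}$ over this $u$-cube has modulus at most $2^{-u}$. In all cases it has modulus at most $2^u$.

Let $A_sh(\sigma)=\mathbf E\,h(\sigma\psi_1\cdots\psi_s)$. Averaging over the $\psi_j$ gives
$$\Big\|e^{ig}+\sum_{s=1}^u(-1)^s\binom usA_se^{ig}\Big\|_2\le2\cdot2^{-u}.$$
Each $A_s$ is a central average of orthogonal projections, and $0\preceq A_s\preceq A_1=W_b$. For $d=8mu$, Lemma 4.1 bounds its norm above level $d$ by $e^{-2u}$. Applying $1-\Pi_d$ proves (8).

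Next, Hölder's inequality with $q=2d\log n$, together with (1), gives for $p\in V_d$
$$\|gp\|_2\le\|g\|_q\,n^{2d/q}\|p\|_2\le a\|p\|_2,\qquad a=eKq^\kappa .$$
Thus $M_g\Pi_d$, its adjoint, and the self-adjoint operator $H=\Pi_dM_g\Pi_d$ all have norm at most $a$. This is moderate, and in particular less than $n$. The function $v(\xi)=\Pi_de^{i\xi g}$ satisfies
$$v'(\xi)=iHv(\xi)+i\,\Pi_dM_g(1-\Pi_d)e^{i\xi g},\qquad v(0)=1 .$$
For $0\le\xi\le1$, (8) applies to $\xi g$. Since $e^{i\xi H}$ is unitary, Duhamel's formula gives
$$\|e^{ig}-e^{iH}1\|_2\le3(1+a)2^{-u}\le e^{-E}/2 .$$
Truncating the series for $e^{iH}$ after $N=O(a+E)$ terms costs at most another $e^{-E}/2$. □

### 6.2. Features

A *record* consists of a base, a summary, and a set $U_t$ of at most $B_t$ tagged hubs for each stage, followed by the data of $h_0$. Records have moderate length.

By Lemma 5.3, the data side of a run can be replayed in polynomial time from $G$ and a record. We say that *$G$ accepts* the record if the replay produces the stated summaries and final data, and the values of each listed hub are a projection of the stated class $\mathcal A$.

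The weight side can be replayed from $(\ell,j)$ and the record, without $G$. We say that *$(\ell,j)$ accepts* the record if no step fails, each listed hub carries the tag of a narrow rectangle, and its positions are a projection of the stated class $\mathcal I$.

The *basic features* are:

- the indicators $\mathbf 1[\sigma i=a]$;
- for each record, the indicator that $G$ accepts it;
- for each record and each class $\mathcal A$ in its replay, the entries of $\phi'\mathbf 1_{\mathcal A}$ and the entries of the indicator arrays of the projections of $\mathcal A$. These are set to zero if $G$ does not accept.

There are $\exp(\Lambda^{O(1)})$ basic features, and none depends on $\ell$. Our list consists of all products of moderately many of them, so it is computable in time $\exp(\Lambda^{O(1)})$.

PROOF OF THEOREM 3.3. First let $f=\operatorname{sgn}\ell$, and put
$$F(G,\sigma)=f(G^\sigma)\cdot\Pr[\text{the run on $\sigma$ is complete}].$$
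Then $|F|\le1$, and Proposition 5.5 gives $\mathbf E_\sigma|f-F|=O(\epsilon)$ for every $G$.

Given the scale and the bases, the run is complete with a particular record exactly when both sides accept the record, its hubs are present, and $X_t(\sigma)=|U_t|$ for all $t$. So by (7), $F$ is the sum, over $|j|\le j_0$ and the records accepted by $(\ell,j)$, of
$$\Pr[\text{its bases}]\cdot\mathbf 1[G\text{ accepts}]\cdot\prod_t\Big(\mathbf 1[X_t=|U_t|]\prod_{T\in U_t}z_T\Big)\cdot\Psi\Big(h_0+\sum_tg_t\Big).$$

In each term, $h_0$ does not depend on $G$. By their construction, $g_t$ and $X_t$ are linear combinations of fixed functions in $V_R$, with basic features of $G$ as coefficients. They are tame whenever $G$ accepts. Now substitute (6) and the identity $\mathbf 1[X=s]=\int_0^1e^{2\pi i\xi(X-s)}d\xi$. We obtain
$$F=\int\chi_\alpha\,e^{ig_\alpha}\,d\nu(\alpha),\tag{9}$$
where:

- $\nu$ is a complex measure, independent of $(G,\sigma)$, of total variation $\exp(\Lambda^{O(1)})$;
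- $\chi_\alpha$ is a $0/1$-valued product of moderately many basic features;
- $g_\alpha$ is linear in the basic features of $G$, and is tame for every $G$ with $\chi_\alpha(G,\cdot)\not\equiv0$.

Now let $f$ be a Boolean function of $f_1,\dots,f_k$. Construct $F_1,\dots,F_k$ with error at most $\epsilon/2k$ each, which does not change the meaning of "moderate." Substitute them into the multilinear extension of the outer function. This extension is $1$-Lipschitz in each variable on $[-1,1]^k$, so the error is at most $\epsilon/2$. Its coefficients have absolute sum at most $2^k$. Multiplying out therefore gives another expression (9) with the same three properties.

Replace each $e^{ig_\alpha}$ by the sum in Lemma 6.1, choosing the moderate $E$ so that $e^{-E}\|\nu\|\le\epsilon/2$. That sum is a linear combination of products of at most $N$ basic features of $G$ with fixed functions in $V_d$. So the resulting integral lies in the complex span of our list. Its real part is the required $p$. □

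### 6.3. From Concentration to $L_1$ Approximation

The conventions on $\Lambda$ and $n$ are now dropped, and constants are absolute. Smoothing and then truncating, as in Feldman et al. [2017], costs a logarithm. We avoid it by writing $f$ as a sum of products in which both factors are small in $L_2$.

PROOF OF THEOREM 3.4. For a transposition $\tau$, let $\nabla_\tau h(\sigma)=h(\sigma\tau)-h(\sigma)$. Put
$$L=-\frac1n\sum_\tau\nabla_\tau,\qquad P_s=e^{-sL},\qquad\Gamma(h,h')=\frac1{2n}\sum_\tau\nabla_\tau h\,\nabla_\tau h',$$
and write $\Gamma(h)=\Gamma(h,h)$. Then $L(hh')=hLh'+h'Lh-2\Gamma(h,h')$ and $\mathbf E\,\Gamma(h)=\langle h,Lh\rangle$.

The sum of all transpositions acts on $\lambda$ as the sum of the contents of its boxes [Diaconis 1988]. At level $j$, that sum lies between $\binom n2-nj$ and $n(n-j-1)/2$. So the eigenvalues of $L$ at level $j$ lie in $[j/2,j]$. For $s\le1$, the hypothesis gives
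$$\langle f,f-P_sf\rangle\le s\sum_{0\le j<1/s}\|f-\Pi_jf\|_2^2\le3a\sqrt s .$$
For $s>1$ the left side is at most $a$, so the bound $3a\sqrt s$ holds for all $s>0$.

Write $p_s=P_sf$. Since $f$ is Boolean and $|p_s|\le1$, the left side equals $\|f-p_s\|_1$. The functions $(1-e^{-x})^2$, $xe^{-2x}$ and $x^2e^{-2x}$ are all $O(1-e^{-x})$ for $x\geq0$. Hence
$$\|f-p_s\|_2^2+s\,\mathbf E\,\Gamma(p_s)+s^2\|Lp_s\|_2^2=O(a\sqrt s).\tag{10}$$

Because $L$ is central, it commutes with each $\nabla_\tau$, and so $\Gamma(P_vh)\le P_v\Gamma(h)$. The usual semigroup argument [Bakry et al. 2014] gives
$$1\ge P_s(f^2)-p_s^2=2\int_0^sP_v\Gamma(p_{s-v})\,dv\ge2s\,\Gamma(p_s).$$
With (10), this yields $s^2\|\Gamma(p_s)\|_2^2=O(a\sqrt s)$.

Let $\zeta(y)=(3y-y^3)/2$. Then $\zeta(p_s)-\zeta(p_{2s})=u_sv_s$, where
$$u_s=p_s-p_{2s},\qquad v_s=\tfrac12\big(3-p_s^2-p_sp_{2s}-p_{2s}^2\big).$$
Since $f^2=1$, both factors are pointwise $O(|f-p_s|+|f-p_{2s}|)$. So both have squared $L_2$ norm $O(a\sqrt s)$. By (10), the product rule and the bound on $\Gamma$, the same is true of $sLu_s$ and $sLv_s$. As $\|h-\Pi_dh\|_2\le2\|Lh\|_2/d$, Cauchy–Schwarz gives
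$$\|u_sv_s-(\Pi_du_s)(\Pi_dv_s)\|_1=O\big(a/(d\sqrt s)\big).$$

Sum over $s=2^j/d$ for $j\geq0$. The errors total $O(a/\sqrt d)$, and the products $u_sv_s$ telescope to $\zeta(p_{1/d})-\zeta(\mathbf Ef)$. So $\zeta(p_{1/d})$ is within $O(a/\sqrt d)$ of $V_{2d}$ in $L_1$. Finally, $\zeta(f)=f$, so $\|f-\zeta(p_{1/d})\|_1\le\frac32\|f-p_{1/d}\|_1=O(a/\sqrt d)$. □

## 7. APPLICATIONS TO LEARNING

PROOF OF THEOREM 3.1. Given $x\sim\mathcal D$, draw $\sigma$ uniformly and put $G=x^{\sigma^{-1}}$, so that $x=G^\sigma$. By exchangeability, $G$ has law $\mathcal D$ for every value of $\sigma$. Hence $G$ and $\sigma$ are independent. Averaging Theorem 3.3 over $G$ supplies the hypothesis of Theorem 2.1 for the examples $((G,\sigma),y)$.

We obtain, in the stated time, a hypothesis $h(G,\sigma)$ with expected excess error $O(\epsilon)$. Draw one more uniform $\sigma_0$ and output $x\mapsto h(x^{\sigma_0^{-1}},\sigma_0)$, which has the same expected error. Rescaling $\epsilon$ completes the proof. □

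PROOF OF THEOREM 3.2. Fix a Hamming weight $w$ and let $G=1^w0^{n-w}$. If $f$ is a function of $k$ halfspaces, then $\tilde f(\sigma)=f(G^\sigma)$ is a function of $k$ linear threshold functions on $S_n$.

We use two results of Wimmer [2016]. By his Theorem 5.4 and a union bound, the noise sensitivity of $\tilde f$ at rate $\delta$ is at most $k\sqrt{2\delta}$. By his Theorem 6.9, the Fourier weight on levels at least $10/\delta$ is at most a constant times this noise sensitivity. So Theorem 3.4 applies with $a=O(k)$, and gives $L_1$ error $\epsilon$ in degree $d=O(k^2/\epsilon^2)$.

Take the conditional expectation of the approximation given $x=G^\sigma$. This does not increase the error, and it turns $z_{(I,A)}$ into a function of the bits of $x$ indexed by $I$. Thus $f$ has an approximating polynomial of degree $d$ on each Hamming layer. A permutation-invariant distribution is a mixture of the uniform distributions on layers. We may therefore apply Theorem 2.1 to the $n^{O(d)}$ features $\mathbf 1[|x|=w]\prod_{i\in S}x_i$ with $|S|\le d$. □

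## APPENDIX

## A. LOWER BOUNDS

The optimality of Theorem 3.2 follows from the standard reduction from parities, as in Kalai et al. [2008]. Take the uniform distribution, let $\epsilon$ be below a small constant, and assume $k^2/\epsilon^2\le\sqrt n$. For $|S|=d$, the correlation of $\mathbf 1[\sum_{i\in S}x_i>j]$ with the parity of $S$ is $(-1)^{j+1}2^{-d}\binom{d-1}j$.

Consider the function of $\sum_{i\in S}x_i$ that changes sign at $k\le\sqrt d$ consecutive central values. It is a function of $k$ halfspaces, and up to sign its correlation with the parity is $\Omega(k/\sqrt d)$. This is at least $4\epsilon$ for a suitable $d=\Theta(k^2/\epsilon^2)$. An agnostic learner thus weakly learns $\binom nd$ orthogonal parities. By Blum et al. [1994], it needs $n^{\Omega(d)}$ statistical queries or tolerance $n^{-\Omega(d)}$.

For higher arity, the quasi-polynomial form of Theorem 3.3 is necessary.

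**PROPOSITION A.1.** *Fix $r\ge2$. Any list of real-valued features with the approximation property of Theorem 3.3, for $k=\Delta=1$ and $\epsilon=1/4$, has length*
$$\exp\big(\Omega((\log n/\log\log n)^{(r-1)/2})\big).$$

PROOF. Let $\lambda=\lceil\log^3n\rceil$ and $Q=\lfloor\log n/(2\log\lambda)\rfloor$. For $s\in[Q]$, put $Y_s=[\lambda^{2s}]$ and $Z_s=[\lfloor n\lambda^{1-2s}\rfloor]$. If $s<s'$, then $\sigma Y_s$ meets $Z_{s'}$ with probability at most $1/\lambda$. If $s\ge s'$, they are disjoint with probability at most $e^{-\lambda/2}$. So with probability $1-o(1)$, they meet exactly when $s\ge s'$.

Let $\mathcal S\subseteq[Q]^r$ be a largest set with constant coordinate sum. It is an antichain of size $N\ge Q^{r-1}/r$. For $S,T\subseteq\mathcal S$, let $f_S$ be the disjunction of the entries indexed by $\bigcup_{\alpha\in S}\prod_iY_{\alpha_i}$. Let $G_T$ be the indicator of $\bigcup_{\alpha\in T}\prod_iZ_{\alpha_i}$. On the event above, $f_S(G_T^\sigma)$ is true exactly when $S\cap T\ne\emptyset$.

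Average each feature over $\sigma$ and view it as a function of $T$. The span of these functions approximates every monotone disjunction on $N$ bits pointwise within $1/4+o(1)\leq1/3$. Klivans and Sherstov [2010] proved that this requires $2^{\Omega(\sqrt N)}$ functions. (Negated literals reduce to the monotone case by doubling the variables.) □
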